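# Learning Monotone Read-Twice Formulas of Arbitrary Depth with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is read-twice if no variable labels more than two of its leaves. Bshouty, Hancock, and Hellerstein asked whether read-twice formulas over the basis {AND, OR} can be learned with queries, and noted that even monotone formulas of depth three were unresolved [BHH95]. We give a deterministic polynomial time algorithm that exactly identifies every monotone read-twice formula, whatever its depth. It makes $O(n^8)$ membership queries and $O(n^7)$ equivalence queries, and its hypotheses are boolean circuits. Under standard cryptographic assumptions, no polynomial time algorithm exists when three appearances are allowed.

The result extends to read-twice formulas over {AND, OR, NOT} that compute unate functions. For each fixed $k$, it also extends to monotone read-$k$ formulas in which all pairs of leaves labeled by a given variable have the same lowest common ancestor.

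## 1 Introduction

A formula is read-$k$ if each variable labels at most $k$ leaves. Angluin, Hellerstein, and Karpinski showed that read-once formulas over {AND, OR, NOT} can be identified in polynomial time with membership and equivalence queries [AHK93]. Angluin and Kharitonov showed that read-thrice formulas cannot be, under cryptographic assumptions [AK95]. Bshouty, Hancock, and Hellerstein extended the positive result to symmetric and constant fan-in gates, and proved that a three-input equality gate makes even two appearances hard [BHH95].

They singled out read-twice formulas over {AND, OR} as a key open case. Depth two was settled by Hancock [Han91] and by Aizenstein and Pitt [AP91], and later with read-twice hypotheses by Pillaipakkamnatt and Raghavan [PR95]. We know of no published polynomial time algorithm for monotone read-twice formulas of depth three.

In this paper we show that monotone read-twice formulas of every depth are identifiable within a single polynomial time bound. Our equivalence queries and our output are circuits, and need not be read-twice formulas. The cryptographic lower bound also applies to such hypotheses. So in this model, and under those assumptions, monotone read-$k$ formulas are learnable in polynomial time exactly when $k\le 2$. We can allow negations when the target function is unate. We do not settle the case of non-unate targets.

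The read-once algorithms in [AHK93, BHH95] recover the tree of the target, and a second appearance of each variable obstructs that approach. The tree is no longer unique. A minterm tells us which variables are needed, but not which of their leaves. Moreover, one appearance of a variable can shield the other, because a query that changes the variable inside a subformula may also cut that subformula off from the output.

Our algorithm never looks for the tree. It learns an algebraic proof that *every minterm of the target meets every maxterm*. Each line of the proof is a polynomial in two vectors, which stand for a minterm and a maxterm assumed to be disjoint. A new line is a linear combination of earlier lines, with coefficients that may depend arbitrarily on one of the two vectors. The algorithm keeps all bounded-degree lines that are valid for the minterms and maxterms it has seen. From these it extracts a hypothesis, and each counterexample reduces the dimension of a space of lines. Our structural result is that degree three in each vector suffices for every monotone read-twice formula. Depth affects only the length of the proof.

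Several ingredients come from earlier work. Reducing a counterexample to a minterm is due to Valiant [V84] and Angluin [A88], and bounding mistakes by the length of a chain is a standard argument (see [HSW92]). Lemma 1 uses the Karchmer–Wigderson walk down a formula [KW90]. It extends the fact that a minterm and a maxterm of a read-once formula share exactly one variable [Gur77, KLNSW93]. Extracting a circuit from a proof is known as feasible interpolation [Kra97], and the closest version to ours is that of Pudlák and Sgall for algebraic proofs [PS98]. Searching for bounded-degree proofs by linear algebra follows Clegg, Edmonds, and Impagliazzo [CEI96].

Section 2 contains definitions and a counting lemma. Section 3 gives a learning algorithm for any monotone function with a proof of low degree, and Section 4 constructs such proofs for monotone read-twice formulas. Section 5 gives the two extensions, and Section 6 records the negative result for three appearances.

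## 2 Definitions and Preliminary Material

### 2.1 Monotone formulas

Let $V$ be a set of $n\ge1$ variables. A *monotone formula* is a rooted tree whose leaves are labeled with variables and whose gates are AND or OR gates of fan-in at least two. We also admit the two constant functions as targets. The *height* of a node is its greatest distance to a leaf below it. A leaf counts as lying below itself.

A formula is *centered* if, for each variable $x$, all pairs of distinct leaves labeled $x$ have the same lowest common ancestor. We call this gate the *center* of $x$. Every read-twice formula is centered.

Suppose $x$ labels a leaf below a node $c$ of a centered formula. We call $x$ *private* to $c$ if all its leaves are below $c$. Otherwise the center of $x$ is a proper ancestor of $c$, and $x$ has exactly one leaf below $c$. In that case we put $x$ in the set $O(c)$ if its center is an OR gate, and in the set $A(c)$ if its center is an AND gate.

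A function is *unate* if it becomes monotone when some of its variables are replaced by their negations.

### 2.2 Minterms, maxterms, and their trees

We identify an assignment with the set of variables it sets to 1, and a set with its characteristic vector. All linear algebra is over $\mathrm{GF}(2)$, and $\langle a,b\rangle=\sum_x a_xb_x$.

A *minterm* of a monotone function $f$ is a minimal set $p$ with $f(p)=1$. A *maxterm* is a minimal set $z$ with $f(V-z)=0$.

A *1-tree* of a formula is a subtree that contains the root, all children of each of its AND gates, and exactly one child of each of its OR gates. A *0-tree* is defined with AND and OR exchanged. We have $f(a)=1$ exactly when some 1-tree has all its leaf labels in $a$. By minimality, each minterm $p$ is therefore the set of leaf labels of some 1-tree. Fix one such tree $\tau(p)$. Likewise, for each maxterm $z$ fix a 0-tree $\rho(z)$ whose set of leaf labels is $z$. These trees appear only in the analysis.

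For a node $c$ of a centered formula, define

$$m_c(z)=\{x\in O(c): \text{the leaf of } x \text{ below } c \text{ is in } \rho(z)\},$$

$$s_c(p)=\{x\in A(c): \text{the leaf of } x \text{ below } c \text{ is in } \tau(p)\}.$$

Note that $m_c(z)\subseteq z$ and $s_c(p)\subseteq p$.

**Lemma 1** *Let $c$ be a node of a centered monotone formula, let $p$ be a minterm, and let $z$ be a maxterm.*

1. *If $c\in\tau(p)$ and $x\in O(c)$, then $x\in p$ if and only if the leaf of $x$ below $c$ is in $\tau(p)$.*
2. *If $c\in\rho(z)$ and $x\in A(c)$, then $x\in z$ if and only if the leaf of $x$ below $c$ is in $\rho(z)$.*
3. *If $c$ is in both trees, and at least one of $p,z$ contains no variable private to $c$, then*
$$\langle p,m_c(z)\rangle+\langle s_c(p),z\rangle=1 .$$

**Proof:** In (1), the center of $x$ is an OR gate above $c$. The only child of this gate in $\tau(p)$ is the one leading to $c$. The other leaves of $x$ lie below other children, so they are not in $\tau(p)$. Part (2) is dual.

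For (3), observe that a gate lying in both trees has exactly one child lying in both. Hence the trees share exactly one leaf below $c$. Its label is in $p\cap z$, so the label is not private to $c$. By (1), the first inner product counts the common leaves below $c$ with labels in $O(c)$. By (2), the second counts those with labels in $A(c)$. □

### 2.3 Identification with queries

We use Angluin's model [A88]. A *membership query* returns the value of the target $f$ on a chosen assignment. An *equivalence query* presents a boolean circuit $h$. It is answered "yes" if $h\equiv f$, and otherwise with an arbitrary assignment on which the two differ. The learner must output a circuit equivalent to $f$. The running time includes the time to write down each circuit.

## 3 General Techniques

In this section $f$ is any monotone function.

### 3.1 Chains of polynomial spaces

Fix $d\ge1$. Let $U$ be the space of functions $\{0,1\}^V\to\mathrm{GF}(2)$ of degree at most $d$, represented by multilinear polynomials. Its dimension is $N=\sum_{i\le d}\binom ni$. Let $S=U\otimes U$ be the space of functions $q(p,z)$ of degree at most $d$ in $p$ and at most $d$ in $z$. For a subspace $I\subseteq S$ and sets $p,z$, write

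$$I(p,\cdot)=\{q(p,\cdot):q\in I\},\qquad I(\cdot,z)=\{q(\cdot,z):q\in I\}.$$

Both are subspaces of $U$.

Let $P$ and $Z$ be families of subsets of $V$. Their *chain of degree $d$* is the following sequence of subspaces of $S$. The space $I_0$ is spanned by the monomials of $S$ that are divisible by $p_xz_x$ for some $x$. For $j\ge0$,

$$I_{j+1}=\begin{cases}\{q\in S: q(p,\cdot)\in I_j(p,\cdot)\text{ for all }p\in P\}& \text{if } j \text{ is even},\\[2pt] \{q\in S: q(\cdot,z)\in I_j(\cdot,z)\text{ for all }z\in Z\}& \text{if } j\text{ is odd}.\end{cases}$$

We call these two operations a *$P$-step* and a *$Z$-step*. Clearly $I_j\subseteq I_{j+1}$. If $p\in P$ and $z\in Z$ are disjoint, then every function in every $I_j$ vanishes at $(p,z)$. A chain that reaches the constant 1 thus proves that no such pair exists.

Fix a length $L$. An arbitrary set $p\subseteq V$ is *$P$-admissible* if $I_{j+1}(p,\cdot)=I_j(p,\cdot)$ for all even $j<L$. A set $z$ is *$Z$-admissible* if $I_{j+1}(\cdot,z)=I_j(\cdot,z)$ for all odd $j<L$.

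**Lemma 2** *The following statements hold, as do their counterparts with $(p,P)$ and $(z,Z)$ exchanged.*

1. *If $P$ is enlarged, each new $I_j$ is contained in the old $I_j$.*
2. *If a set that is not $P$-admissible is added to $P$, at least one of $I_1,\dots,I_L$ becomes strictly smaller.*
3. *If $g\in U$ vanishes on all sets disjoint from $p$, then $g\in I_0(p,\cdot)$.*
4. *If $g\in U$ vanishes on $Z$, then $g\in I_2(p,\cdot)$ for every $p$.*

**Proof:** Part (1) follows by induction on $j$. For (2), the added set is admissible for the new chain by construction, so the old and new chains must differ.

In (3), setting the variables of $p$ to 0 turns $g$ into the zero polynomial. So each monomial $w(z)$ of $g$ contains some $z_x$ with $x\in p$. The monomial $p_xw(z)$ is in $I_0$, and it specializes to $w$ at $p$.

In (4), the function $q(p,z)=g(z)$ has $q(\cdot,z)=0$ for all $z\in Z$. It is therefore in $I_2$. □

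### 3.2 Turning a chain into a hypothesis

Fix an assignment $a$. Let $U^+$ consist of the polynomials of degree at most $d$ in $\{p_x:x\in a\}$. Let $U^-$ consist of those in $\{z_x:x\notin a\}$. For $q\in S$, let $q^a\in U^+\otimes U^-$ be obtained by setting all other variables to 0. Then $q^a=0$ for every $q\in I_0$.

Regard $q^a$ as a matrix of coefficients. Applying a linear functional $\lambda$ on $U^-$ gives an element $q^a[\cdot,\lambda]$ of $U^+$. Applying a functional $\kappa$ on $U^+$ gives $q^a[\kappa,\cdot]\in U^-$. Applying both gives a scalar $q^a[\kappa,\lambda]$. For a subspace $E$, let $E^\perp$ be the space of functionals that vanish on $E$.

The routine in Figure 1 collects equations satisfied by all admissible sets on either side of $a$. It runs in time polynomial in $N$ and $L$, since $q$, $\kappa$, and $\lambda$ need only range over bases.

> *Evaluate*$(a)$
>
> 1. Set $E^+=\{0\}\subseteq U^+$ and $E^-=\{0\}\subseteq U^-$.
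> 2. For $j=0,\dots,L-1$:
>    - If $j$ is even, extend $E^+$ by the span of all $q^a[\cdot,\lambda]$ with $q\in I_{j+1}$ and $\lambda\in(E^-)^\perp$.
>    - If $j$ is odd, extend $E^-$ by the span of all $q^a[\kappa,\cdot]$ with $q\in I_{j+1}$ and $\kappa\in(E^+)^\perp$.
> 3. Return 0 if $1\in E^+$, and return 1 otherwise.

Figure 1: Subroutine *Evaluate*

**Lemma 3** *Suppose $1\in I_L$. If $a$ contains a $P$-admissible set, then Evaluate$(a)$ returns 1. If $V-a$ contains a $Z$-admissible set, then it returns 0.*

**Proof:** We show that two invariants hold after $j$ iterations.

1. $q^a[\kappa,\lambda]=0$ for all $q\in I_j$, $\kappa\in(E^+)^\perp$, and $\lambda\in(E^-)^\perp$.
2. Every element of $E^+$ vanishes at every $P$-admissible $p\subseteq a$. Every element of $E^-$ vanishes at every $Z$-admissible $z\subseteq V-a$.

Both hold for $j=0$. Consider an iteration with $j$ even; the odd case is symmetric. Invariant 1 holds afterwards, because each $q^a[\cdot,\lambda]$ has been placed in $E^+$.

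For invariant 2, let $p\subseteq a$ be $P$-admissible, and let $\kappa_p$ be evaluation at $p$. Before the iteration, $\kappa_p\in(E^+)^\perp$. Take $q\in I_{j+1}$ and $\lambda\in(E^-)^\perp$. By admissibility there is an $r\in I_j$ with $q(p,\cdot)=r(p,\cdot)$. Hence

$$q^a[\kappa_p,\lambda]=r^a[\kappa_p,\lambda]=0,$$

where the last equality is invariant 1. So all the new generators of $E^+$ vanish at $p$.

At the end, $1\in E^+$ or $1\in E^-$. Otherwise there would be $\kappa\in(E^+)^\perp$ and $\lambda\in(E^-)^\perp$ with $\kappa(1)=\lambda(1)=1$, contradicting invariant 1 for $q=1$.

If $a$ contains a $P$-admissible set, invariant 2 gives $1\notin E^+$. If $V-a$ contains a $Z$-admissible set, it gives $1\notin E^-$, and so $1\in E^+$. □

### 3.3 The learning algorithm

> *LearnByChains*$(d,L)$
>
> 1. Set $P=Z=\emptyset$.
> 2. Compute the chain $I_0,\dots,I_L$ of degree $d$ for $P$ and $Z$.
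> 3. Make an equivalence query with a circuit $h$ that computes *Evaluate*. If the answer is "yes", output $h$ and halt. Otherwise let $a$ be the counterexample.
> 4. If $h(a)=0$, find a minterm $p\subseteq a$ and add it to $P$. If $h(a)=1$, find a maxterm $z\subseteq V-a$ and add it to $Z$.
> 5. Return to step 2.

Figure 2: Algorithm *LearnByChains*

The *full chain* of $f$ is the chain in which $P$ consists of all minterms and $Z$ of all maxterms.

**Theorem 4** *Suppose $f$ is monotone and its full chain of degree $d$ has $1\in I_L$. Then LearnByChains$(d,L)$ identifies $f$ in time polynomial in $N$ and $L$. It makes at most $LN^2+1$ equivalence queries and $nLN^2$ membership queries.*

**Proof:** The algorithm stores only true minterms and maxterms. By Lemma 2(1), its chain always has $1\in I_L$, so Lemma 3 applies.

The set found in step 4 is not admissible, since otherwise $h$ would have been correct on $a$. By Lemma 2(1) and (2), adding it decreases $\sum_{j=1}^L\dim I_j$. This sum is initially at most $LN^2$, which bounds the number of counterexamples.

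Step 4 needs at most $n$ membership queries. It tries to delete each element of $a$ (or of $V-a$) in turn, and keeps each deletion that preserves the value of $f$. By monotonicity the result is minimal.

Each stored set imposes at most $N$ linear conditions on $I_{j+1}$, and these are computable from a basis of $I_j$. So step 2 is Gaussian elimination. Finally, *Evaluate* is a polynomial time computation on $a$ and the stored bases, so a circuit for it can be written in polynomial time. □

## 4 Learning Monotone Read-Twice Formulas

It remains to show that the full chain reaches 1 in low degree. Throughout this section $P$ and $Z$ are the families of all minterms and all maxterms. If $f$ is constant, one of them is empty and $I_2=S$. We therefore assume that $f$ is not constant.

### 4.1 Excluding one node at a time

The lemmas of this subsection hold for any centered monotone formula and any $d\ge2$. We use this generality in Section 5.2.

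A *$P$-pointer* to a node $u$ is a monomial $\alpha(p)$ of degree at most one such that every minterm $p$ with $\alpha(p)=1$ has $u\in\tau(p)$. A *$Z$-pointer* $\beta(z)$ is defined in the same way, using maxterms and $\rho$. Three facts follow from the definitions.

- The constant 1 is a pointer of both kinds to the root.
- If $x$ is private to $u$, then $p_x$ and $z_x$ are pointers to $u$.
- A $Z$-pointer to an OR gate points to each of its children, and so does a $P$-pointer to an AND gate.

We shall derive $\alpha\beta$ whenever $\alpha$ and $\beta$ point to the same node. This line expresses that the trees of a disjoint pair $p,z$ cannot both be directed to that node. A private variable is a pointer on its own, however deep its node lies, and this is why the degree will not grow with depth.

**Lemma 5** *If $\alpha$ is a $P$-pointer and $\beta$ is a $Z$-pointer to the same leaf, then $\alpha\beta\in I_2$.*

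**Proof:** Let $x$ label the leaf. Then $\alpha p_x=\alpha$ on $P$, and $\beta z_x=\beta$ on $Z$. Starting from $\alpha p_x\beta z_x\in I_0$, the $P$-step gives $\alpha\beta z_x\in I_1$. The $Z$-step then gives $\alpha\beta\in I_2$. □

At an OR gate, a minterm may not reveal which child its tree uses. The next lemma handles this by multiplying together one equation for each candidate child.

**Lemma 6** *Let $u$ be an OR gate, let $\beta$ be a $Z$-pointer to $u$, and let $c_1,\dots,c_r$ be some of the children of $u$, where $r+1\le d$. Let $\gamma(p)$ be a monomial of degree at most $d-r$, and let $j\ge2$. Suppose that*

1. *for every minterm $p$ with $\gamma(p)=1$, some $c_i$ is in $\tau(p)$, and*
2. *$p_x\beta\in I_j$ for every variable $x$ that is private to some $c_i$.*

*Then $\gamma\beta\in I_{j+4}$. The same holds for AND gates, with minterms and maxterms exchanged.*

**Proof:** Let $\ell$ be the odd member of $\{j,j+1\}$. The three steps that follow $I_\ell$ are a $Z$-step, a $P$-step, and a $Z$-step. Let $R=\{z\in Z:\beta(z)=1\}$. For $z\in R$, the tree $\rho(z)$ contains every $c_i$.

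We first define a polynomial $q_w$ for each $w\in R$. Extend $\{w\}$ to an affinely independent set $B\subseteq R$ with the same affine hull as $R$. For each $i$, choose an affine map $\mu_i:\mathrm{GF}(2)^V\to\mathrm{GF}(2)^V$ such that $\mu_i(z)=m_{c_i}(z)$ for all $z\in B$. This is possible because $B$ is affinely independent. Put

$$g_i(p,z)=1+\langle p,\mu_i(z)\rangle,\qquad q_w(p,z)=\gamma(p)\,\beta(z)\prod_{i=1}^r g_i(p,z).$$

The degree assumptions give $q_w\in S$.

*The first $Z$-step.* Let $x$ be private to some $c_i$, and let $g(z)$ have degree at most $r$. For each fixed $z$, the function $p_x\beta(z)g(z)$ is a scalar multiple of $p_x\beta(z)$. By assumption (2),

$$p_x\,\beta\, g\in I_{\ell+1}.\tag{$*$}$$

*The $P$-step.* We claim that $q_w\in I_{\ell+2}$ for every $w\in R$. Fix a minterm $p$. We must show that $q_w(p,\cdot)\in I_{\ell+1}(p,\cdot)$. This is trivial if $\gamma(p)=0$. Otherwise, assumption (1) gives an $i$ with $c_i\in\tau(p)$.

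If $p$ contains a variable $x$ private to $c_i$, apply $(*)$ with $g=\prod_{t}g_t(p,\cdot)$. The resulting function specializes at $p$ to $q_w(p,\cdot)$, as required.

Suppose instead that $p$ contains no such variable. Let $s=s_{c_i}(p)$, and consider the affine function

$$e(z)=g_i(p,z)+\langle s,z\rangle .$$

By Lemma 1(3), $e$ vanishes on $B$. Being affine, it vanishes on all of $R$. Writing $g'=\prod_{t\ne i}g_t(p,\cdot)$, we have

$$q_w(p,z)=\beta(z)\,\langle s,z\rangle\, g'(z)+\beta(z)\,e(z)\,g'(z).$$

Both terms have degree at most $r+1\le d$. The first vanishes on every set disjoint from $p$, because $s\subseteq p$. The second vanishes on $Z$, because $e$ vanishes on $R$ and $\beta$ vanishes on $Z-R$. By Lemma 2(3) and (4), both terms are in $I_2(p,\cdot)$. This proves the claim.

*The second $Z$-step.* Fix a maxterm $w$. We must show that $\beta(w)\gamma\in I_{\ell+2}(\cdot,w)$. This is trivial unless $w\in R$. In that case the claim shows that $I_{\ell+2}(\cdot,w)$ contains

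$$q_w(p,w)=\gamma(p)\prod_{i=1}^r\bigl(1+\langle p,m_{c_i}(w)\rangle\bigr).$$

Since $m_{c_i}(w)\subseteq w$, this function agrees with $\gamma$ on every set disjoint from $w$. By Lemma 2(3), their difference is in $I_0(\cdot,w)$. Hence $\gamma\in I_{\ell+2}(\cdot,w)$.

It follows that $\gamma\beta\in I_{\ell+3}\subseteq I_{j+4}$. For an AND gate, take $\ell$ to be the even member of $\{j,j+1\}$, and exchange $(p,P,\tau,s_c)$ with $(z,Z,\rho,m_c)$. Lemmas 1 and 2 are symmetric under this exchange. □

### 4.2 The main theorem

**Lemma 7** *If $f$ has a monotone read-twice formula, then its full chain of degree 3 has $1\in I_{8n}$.*

**Proof:** Split the gates so that each has fan-in two. The formula is still read-twice, and hence centered. It has at most $2n$ leaves, so its height is at most $2n-1$.

We show by induction on $t$ that $\alpha\beta\in I_{4t+2}$ whenever a $P$-pointer $\alpha$ and a $Z$-pointer $\beta$ point to the same node $u$ of height at most $t$. Lemma 5 covers the leaves.

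Let $u$ be an OR gate with children $c_1,c_2$. If $x$ is private to $c_i$, then both $p_x$ and $\beta$ point to $c_i$, so $p_x\beta\in I_{4t-2}$ by induction. Every minterm with $\alpha(p)=1$ has $c_1$ or $c_2$ in its tree. Lemma 6, with $\gamma=\alpha$ and $r=2$, gives $\alpha\beta\in I_{4t+2}$. The case of an AND gate is dual.

Taking $u$ to be the root and $\alpha=\beta=1$ finishes the proof. □

**Theorem 8** *Monotone read-twice formulas of arbitrary depth are exactly identifiable in deterministic polynomial time, using $O(n^8)$ membership queries and $O(n^7)$ equivalence queries with circuit hypotheses.*

**Proof:** Run *LearnByChains*$(3,8n)$, and apply Theorem 4 and Lemma 7 with $N=O(n^3)$. □

By the usual simulation of equivalence queries [A88], this class is also PAC learnable with membership queries and circuit hypotheses, under every distribution.

## 5 Adding Negations and Further Appearances

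### 5.1 Unate targets

**Lemma 9** *If a read-twice formula over {AND, OR, NOT} computes a monotone function $f$, then $f$ is constant or has a monotone read-twice formula.*

**Proof:** Make all gates binary and move the negations to the leaves. We remove the negated leaves one variable at a time. If $x$ appears only negated, then $f$ is both nondecreasing and nonincreasing in $x$, and we may substitute a constant for $x$.

Suppose that $x$ and $\neg x$ each appear once. Fix the other variables arbitrarily. Let $R(s,t)$ be the output when these two leaves receive independent values $s$ and $t$, respectively. Since $f$ is monotone, $R(0,1)\le R(1,0)$.

If the two leaves meet at an AND gate, then $R(s,t)=C(G(s)\wedge H(t))$ for monotone unary functions $C,G,H$. Therefore

$$R(0,0)=R(0,1)\wedge R(1,0)=R(0,1).$$

So replacing the leaf $\neg x$ by 0 preserves $f$. If they meet at an OR gate, then dually $R(1,1)=R(1,0)$, and we replace that leaf by 1. The replacement does not depend on how the other variables were fixed.

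Once no negated leaves remain, eliminate the constants. □

**Theorem 10** *Unate functions computed by read-twice formulas over {AND, OR, NOT} are exactly identifiable in deterministic polynomial time, using $O(n^9)$ membership queries and $O(n^8)$ equivalence queries with circuit hypotheses.*

**Proof:** We discover signs by the projection technique of [BHHK94] (see also [BHH95, Lemma 4]). Maintain a set $W$ of variables whose signs are known, initially empty. Negate variables of $W$ as needed so that $f$ is nondecreasing in each of them. Then $g(a)=f(a\cap W)$ is monotone, and by Lemma 9 we may apply Theorem 8 to it.

Run that algorithm for $g$, answering its membership queries with the oracle for $f$, and submit its hypotheses as equivalence queries for $f$. If a counterexample $a$ has $f(a)=g(a)$, pass it to the algorithm.

Otherwise $f(a)\ne f(a\cap W)$. Delete the elements of $a-W$ one at a time until the value of $f$ changes. This reveals the sign of a variable outside $W$. Add that variable to $W$ and restart. There are at most $n$ restarts. □

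### 5.2 Centered read-$k$ formulas

Here gates may have any fan-in.

**Theorem 11** *For each fixed $k\ge2$, centered monotone read-$k$ formulas of arbitrary depth are exactly identifiable in time $n^{O(k)}$, using membership queries and equivalence queries with circuit hypotheses.*

**Proof:** Consider the full chain of degree $d=k+1$. We show that $\alpha\beta\in I_{6t+2}$ whenever $\alpha$ and $\beta$ are pointers of the two kinds to a node $u$ of height at most $t$. The root has height less than $kn$, so Theorem 4 then applies with $L=6kn$.

Leaves are covered by Lemma 5. By duality we may take $u$ to be an OR gate. The induction hypothesis supplies assumption (2) of Lemma 6, with $j=6t-4$, for all children of $u$. We apply that lemma in two ways.

- For $x$ private to $u$, take $\gamma_x=p_x$ and the at most $k$ children that have a leaf of $x$ below them.
- For $x\in O(u)$, take $\gamma_x=\alpha p_x$ and the single child that has a leaf of $x$ below it. Assumption (1) holds by Lemma 1(1).

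In both cases we get $\gamma_x\beta\in I_{6t}$.

We now check that the next $P$-step gives $\alpha\beta$. Let $p$ be a minterm with $\alpha(p)=1$. If $p$ contains a variable $x$ of either kind above, then $\gamma_x(p)=1$, and so $\beta\in I_{6t}(p,\cdot)$.

Otherwise put $s=s_u(p)$. Lemma 1(3) at the node $u$ gives $\langle s,z\rangle=1$ for every maxterm with $\beta(z)=1$. In the decomposition

$$\beta(z)=\beta(z)\langle s,z\rangle+\beta(z)\bigl(1+\langle s,z\rangle\bigr),$$

the first term vanishes on sets disjoint from $p$, and the second vanishes on $Z$. Lemma 2 again gives $\beta\in I_{6t}(p,\cdot)$. Thus $\alpha\beta\in I_{6t+1}$. □

In particular, the theorem covers the conjunction or disjunction of any fixed number of monotone read-once formulas, since every repeated variable then has its center at the root.

## 6 Negative Results for Read-Thrice Formulas

The centering condition in Theorem 11 cannot be dropped, under the usual cryptographic assumptions. We include the reduction for completeness and claim no novelty for it. It combines the variable copying of [AK95] with the kind of monotone guard used by Dalmau [Dal99]. See [tC26] for a recent account of such hardness results for unrestricted formulas.

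**Lemma 12** *If monotone read-thrice formulas are identifiable in polynomial time in the model of Section 2.3, then formulas over {AND, OR, NOT} with at most $s$ leaves are identifiable in time polynomial in $n$ and $s$.*

**Proof:** Move the negations of the target $f$ to its leaves. Introduce variables $u_{i,j}$ and $v_{i,j}$ for $1\le i\le n$ and $j$ modulo $s$. Form a monotone read-once formula $\hat f$ by replacing leaf number $j$ with $u_{i,j}$ if it is $x_i$, and with $v_{i,j}$ if it is $\neg x_i$. Let

$$T=\bigvee_{i,j}(v_{i,j}\wedge u_{i,j+1}),\qquad C=\bigwedge_{i,j}(u_{i,j}\vee v_{i,j}),\qquad f'=T\vee(C\wedge\hat f).$$

The formula $f'$ is monotone and read-thrice. Its value is known without a query unless $T=0$ and $C=1$. In that case $u_{i,j+1}\le\neg v_{i,j}\le u_{i,j}$ around each cycle, so equality holds throughout. The input then encodes an assignment $a$, with $u_{i,j}=a_i$ and $v_{i,j}=\neg a_i$, and its value is $f(a)$. So we can simulate membership queries to $f'$.

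Given a hypothesis for $f'$, compose it with this encoding and submit it for $f$. Either we are finished, or the encoded counterexample is a counterexample for $f'$. □

Angluin and Kharitonov proved that boolean formulas cannot be predicted with membership queries in polynomial time if any one of quadratic residuosity, RSA inversion, or factoring Blum integers is intractable [AK95]. Identification with circuit hypotheses implies such prediction. Together with Theorem 8 and Lemma 12, this gives the following classification.

**Theorem 13** *Assume that one of these three problems is intractable, and fix $k\ge1$. Monotone read-$k$ formulas are identifiable in polynomial time, using membership queries and equivalence queries with circuit hypotheses, if and only if $k\le2$.*

## 7 Conclusions

We have answered the read-twice question of [BHH95] for the basis {AND, OR} at every depth, with circuits as hypotheses. The algorithm uses membership queries only to minimize counterexamples. Apart from the two parameters $d$ and $L$, it uses no information about the form of the target. Theorem 4 may therefore apply to other monotone classes whose representations are hard to reconstruct.

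Our methods do not give a polynomial time algorithm for read-twice formulas over {AND, OR, NOT} that compute non-unate functions. There, turning off one leaf of a variable may turn on the other, so greedy minimization need not find the labels of a 1-tree or 0-tree. We have also made no attempt to reduce the exponents in our bounds.
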